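# THE SHARP SNAPSHOT THRESHOLD FOR CORRELATION-AWARE SUPPORT DETECTION WITH UNCORRELATED BOUNDED SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of a common support of size at most $K$ from $L$ snapshots of dimension $M\ll K$, when the sources are only known to be uncorrelated and bounded. Koochakzadeh and Pal proved that thresholded least squares has exponentially small error in this model. We show that the number of snapshots needed for error probability $\delta$, optimized over all matrices and detectors, is
$$(8+o(1))\,\frac{K C_x^4}{M^2p_{\min}^2}\,\log\frac M\delta ,$$
where $C_x$ bounds the signal norm and $p_{\min}$ is the least source power. The converse holds for every matrix. An explicit scheme attains it over $\mathbb C$, and over $\mathbb R$ when $M$ is a power of 4. With $N$ candidate sources, its exponent is at least $(1-o(1))N^2/K$ times the best that the earlier bound can give. For an arbitrary real matrix, we also give a guarantee that is never worse than the earlier one, and we determine the optimal exponent up to an absolute constant under a peak-to-average condition.

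***Index Terms***— Joint Support Recovery, Multiple Measurement Vectors, Minimax Error Exponent, Mutually Unbiased Bases, Semidefinite Programming.

## 1. INTRODUCTION

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and suppose that we observe
$$y[l]=Ax[l]+w[l],\qquad l=0,\dots,L-1. \tag{1}$$
The matrix $A\in\mathbb F^{M\times N}$ is known, and the vectors $x[l]$ vanish outside an unknown set $\mathcal S$ of at most $K$ indices. Finding $\mathcal S$ is the task in source localization and in activity detection for random access. If the sources are uncorrelated, the covariance of $y[l]$ gives of order $M^2$ equations in their powers, so $K$ can be much larger than $M$ [2].

Koochakzadeh and Pal [1] gave a finite-$L$ guarantee in this regime for sources that are merely uncorrelated and bounded. The later guarantees reviewed in Section 3 need Gaussian or independent sources. To our knowledge, the bound of [1] is still the best one for its model, and no matching converse is known.

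We prove three results in that model. Theorem 1 gives the optimal number of snapshots, including its leading constant. Theorem 2 treats an arbitrary given matrix and removes the rank assumption of [1]. Theorem 3 shows that far fewer snapshots suffice if the column signs are drawn at random after the source distribution is fixed.

For example, let $K\asymp N\asymp M^2$ and $C_x^2\asymp Kp_{\min}$. The bound of [1] then asks for at least order $M^6\log M$ snapshots, whatever the matrix. The true order is $M^4\log M$ for a fixed matrix, and $M^2\log M$ under the conditions of Theorem 3.

## 2. SIGNAL MODEL

The pairs $(x[l],w[l])$ are independent copies of a pair $(x,w)$. Following [1], we use these assumptions.

**(A1)** $\mathbb E\,xx^H=\operatorname{diag}(p)$. The support $\mathcal S=\{i:p_i>0\}$ has at most $K$ elements, and $p_i\ge p_{\min}$ on $\mathcal S$.

**(A2)** $\mathbb E\,xw^H=0$.

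**(A3)** $\mathbb E\,ww^H=\sigma^2I$.

**(A4)** $\|x\|\le C_x$ and $\|w\|\le C_w$, where $C_x,C_w>0$.

**(A5)** $\operatorname{rank}(A^*\odot A)=N$.

A law satisfying (A1)–(A4) is called *admissible*. An active entry may vanish in a particular snapshot, as the proof in [1] also allows. We assume (A5) only where we say so. The minimax error of a matrix is
$$P_e(A,L)=\inf_\psi\ \sup_{\text{admissible laws}}\mathbb P\big(\psi(y[0],\dots,y[L-1])\ne\mathcal S\big).$$

**Remark 1.** *The assumptions force $\sum_ip_i\le C_x^2$ and $M\sigma^2\le C_w^2$. We therefore take $K\le\min(N,\kappa)$ without loss of generality, and write*
$$\kappa=\frac{C_x^2}{p_{\min}},\qquad V=\frac{KC_x^4}{M^2},\qquad E_\star=\frac{p_{\min}^2}{8V}=\frac{M^2}{8K\kappa^2}.$$

The columns of $A$ are $a_i$, and the coordinate vectors are $e_i$. In the lemmas and proofs, constants in $O(\cdot)$ are absolute.

## 3. REVIEW OF NON-ASYMPTOTIC GUARANTEES FOR SUPPORTS OF SIZE $K>M$

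1. *Least squares thresholding.* Let $\mathbb F=\mathbb R$ and assume (A5). Let $[b_{ij}]$ be the inverse of the matrix $[(a_i^Ta_j)^2]$. Put $C_y=\|A\|C_x+C_w$ and $C_z^{(i)}=C_y^2\sum_j|b_{ij}|\|a_j\|^2$. Theorem 1 of [1] bounds the error probability by
$$2Ne^{-E_{\rm LS}L},\qquad E_{\rm LS}=\frac{p_{\min}^2}{8\max_i(C_z^{(i)})^2}. \tag{2}$$
For the shortest column we have $b_{ii}\ge\|a_i\|^{-4}$ and $\|A\|^2\ge N\|a_i\|^2/M$, so $C_z^{(i)}\ge NC_x^2/M$. Hence, for every matrix,
$$E_{\rm LS}\le (K/N^2)\,E_\star. \tag{3}$$

2. *Gaussian sources.* Khanna and Murthy [3] prove exponential decay of the error for a constrained form of sparse Bayesian learning. Fengler et al. [4] show that, for random matrices and comparable powers, exhaustive maximum likelihood succeeds with $(K/M)^2$ snapshots up to logarithmic factors. Zarucha, Jung and Caire [5] treat deterministic matrices with $K\asymp M^2$.

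3. *Independent subgaussian sources.* Ramesh, Murthy and Tyagi [6] obtain the tight order $(K/M)^2\log(K(N-K))$ when each snapshot has its own random matrix. Their detector uses the energies $|a_i^Hy|^2$, as ours does.

Theorem 1 below shows that these rates do not extend to uncorrelated sources and a fixed matrix. When $\kappa\asymp K$, dependence between the sources costs a further factor of order $K$.

## 4. AN OPTIMAL THRESHOLDING BASED SUPPORT DETECTOR

Orthonormal bases of $\mathbb F^M$ are *mutually unbiased* if $|a^Ha'|^2=1/M$ for any vectors $a,a'$ from different bases. There are $n_b=M+1$ such bases of $\mathbb C^M$ when $M$ is a prime power [7]. There are $n_b=M/2+1$ such bases of $\mathbb R^M$ when $M$ is a power of 4 [8]. Their use for estimating a matrix from its quadratic forms comes from quantum tomography [7].

In each basis, set aside $d=\lceil M^{2/3}\rceil$ *reference* vectors. Take any $N\le n_b(M-d)$ of the other vectors as the columns of $A$. Let $\mathcal R_i$ be the set of references in the basis of $a_i$, and define
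$$\phi_i(y)=|a_i^Hy|^2-\frac1d\sum_{r\in\mathcal R_i}|r^Hy|^2,\qquad \psi=\Big\{i:\frac1L\sum_l\phi_i(y[l])\ge\frac{p_{\min}}2\Big\}. \tag{4}$$
This detector does not use $K$, $\sigma^2$, $C_x$ or $C_w$. Lemmas 1 and 2 analyze it, and Lemmas 3 and 4 prepare the converse.

**Lemma 1.** $\mathbb E\,\phi_i(y)=p_i$.

*Proof.* The matrix $Q_i=a_ia_i^H-d^{-1}\sum_{r\in\mathcal R_i}rr^H$ has trace zero. Also $a_j^HQ_ia_j$ equals 1 if $j=i$ and 0 otherwise. Thus $\operatorname{tr}Q_i(\sum_jp_ja_ja_j^H+\sigma^2I)=p_i$. □

The same identities show that $A$ satisfies (A5). Put
$$\epsilon=\max\Big\{M^{-1/3},\ \frac MK,\ \frac{C_w^4}{C_x^4}\frac MK\Big\},\qquad\rho_i=\max\Big\{1,\frac{p_i}{p_{\min}}\Big\}.$$

**Lemma 2.** *If $\epsilon\le1$, every admissible law satisfies:*

*(i) $|\phi_i|\le b_0:=6KC_x^2/M$, and $b_0p_{\min}\le6\epsilon V$;*

*(ii) $\mathbb E\phi_i^2\le(1+O(\epsilon^{1/4}))\rho_iV$ for every $i$;*

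*(iii) $\mathbb E\phi_i^2\le(\frac14+24\epsilon)V$ for all but at most $192M$ indices.*

*Proof.* Every vector $a$ of the bases has $\|A_{\mathcal S}^Ha\|^2\le1+K/M\le2K/M$. Hence $|a^Hy|^2\le4KC_x^2/M+2C_w^2\le b_0$. Together with $p_{\min}\le C_x^2/K$, this gives (i).

By Cauchy–Schwarz, $\|Ax\|^4\le C_x^2\|A_{\mathcal S}^HAx\|^2$. So (A1) gives
$$\mathbb E\|Ax\|^4\le C_x^2\sum_jp_j\|A_{\mathcal S}^Ha_j\|^2\le2MV.$$
Since $C_w^4\le\epsilon MV$, we get $\mathbb E\|y\|^4\le24MV$. Both terms in the difference $\phi_i$ are nonnegative, and the second is at most $\|y\|^2/d$. As $M/d^2\le\epsilon$,
$$\mathbb E\phi_i^2\le\mathbb E|a_i^Hy|^4+24\epsilon V. \tag{5}$$

Write $a_i^Hy=x_i+\xi+a_i^Hw$, where $\xi=\sum_{j\in\mathcal S\setminus\{i\}}(a_i^Ha_j)x_j$. We bound each fourth moment by the largest squared value times the second moment:
$$\mathbb E|\xi|^4\le\frac{KC_x^2}M\cdot\frac{C_x^2}M=V,\qquad\mathbb E|x_i|^4\le C_x^2p_i\le\rho_i\epsilon V,\qquad\mathbb E|a_i^Hw|^4\le C_w^2\sigma^2\le\epsilon V.$$
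Minkowski's inequality and (5) give (ii).

For each basis, consider the traceless Hermitian matrices that are diagonal in it. These subspaces are mutually orthogonal by unbiasedness. For a unit vector $u$, Bessel's inequality applied to $uu^H-I/M$ gives
$$\sum_{\text{bases}}\Big(\sum_{a\in\text{basis}}|a^Hu|^4-\frac1M\Big)\le1-\frac1M .$$
Therefore $\sum_i\mathbb E|a_i^Hy|^4\le2\,\mathbb E\|y\|^4\le48MV$. At most $192M$ terms of this sum exceed $V/4$, and (5) gives (iii). □

Part (iii) is the reason that the threshold involves $\log M$ rather than $\log N$.

For the converse we use a theorem of Marcus, Spielman and Srivastava [9, Corollary 1.5]. *If finitely many vectors satisfy $\sum_iu_iu_i^H=I$ and $\|u_i\|^2\le\tau$, then for every integer $m\ge1$ they can be partitioned into $m$ parts, each with $\|\sum u_iu_i^H\|\le(m^{-1/2}+\tau^{1/2})^2$.* The same holds if $\sum_iu_iu_i^H\preceq I$, since short vectors can be added to reach $I$.

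**Lemma 3.** *Let $0<\gamma\le1/10$ and $M/K\le\gamma^2$, and let $A\in\mathbb F^{M\times N}$ be arbitrary. There are disjoint index sets $\mathcal T,\mathcal B$, a matrix $H$ and a number $g>0$ such that*
$$|\mathcal T|+|\mathcal B|\le(1-\gamma)K,\qquad\gamma^3M/3\le|\mathcal T|\le M,$$
$$A_{\mathcal T}=A_{\mathcal B}H,\qquad\|H\|^2\le g\le\min\{2,\,1+O(\gamma)\}\,M/K .$$

*Proof.* Let $\mathcal J$ be any set of $n=\lfloor(1-\gamma)K\rfloor\ge(1-2\gamma)K$ indices. Let $\Pi$ be the orthogonal projector onto the range of $A_{\mathcal J}^H$, and put $u_i=\Pi e_i$. Then $\sum_iu_iu_i^H\preceq I$ and $\sum_i\|u_i\|^2\le M$. So at least $\gamma n$ indices satisfy $\|u_i\|^2\le\tau:=M/((1-\gamma)n)$.

Partition these indices using [9] with $m=\lceil K/(\gamma^2M)\rceil$. The largest part has at least $\gamma n/m\ge\gamma^3M/3$ elements. Let $\mathcal T$ be this part, cut down to $M$ elements if necessary, and let $\mathcal B=\mathcal J\setminus\mathcal T$. Then
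$$\|\Pi_{\mathcal B\mathcal T}\|^2\le\|\Pi_{\mathcal T\mathcal T}\|=\Big\|\sum_{i\in\mathcal T}u_iu_i^H\Big\|\le\ell:=\Big(\gamma+\frac1{\sqrt{(1-\gamma)(1-2\gamma)}}\Big)^2\frac MK .$$
The identity $A_{\mathcal J}=A_{\mathcal J}\Pi$ gives $A_{\mathcal T}=A_{\mathcal T}\Pi_{\mathcal T\mathcal T}+A_{\mathcal B}\Pi_{\mathcal B\mathcal T}$. Take $H=\Pi_{\mathcal B\mathcal T}(I-\Pi_{\mathcal T\mathcal T})^{-1}$ and $g=\ell/(1-\ell)^2$. □

We now build laws in which a source in $\mathcal T$ shows itself only through a small change in the frequency of a rare event. Regard the columns $h_i$ of $H$ as vectors of $\mathbb F^N$ supported on $\mathcal B$, so that $Ah_i=Ae_i$. Put $t=|\mathcal T|$, $\nu=g/\kappa$ and $q=1/K-\nu$, and note that $q\ge(1-g)/K$. Take a spectral decomposition
$$\frac1K\Big(I_{\mathcal B}-\frac{HH^H}g\Big)=\sum_j\lambda_jf_jf_j^H,\qquad\lambda_j\ge0,\quad\sum_j\lambda_j\le1-\gamma .$$
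Given $\omega\in\{0,1\}^{\mathcal T}$, draw $i$ uniformly from $\mathcal T$. Then set $x=\pm C_xu$, with a fair sign and with $u$ chosen as follows.

| Case | $u$ | Probability given $i$ |
|---|---|---|
| 1 | $h_i/\sqrt g$ | $t(q+\omega_i\nu)$ |
| 2 | $e_i$ if $\omega_i=1$, and $h_i$ if $\omega_i=0$ | $t/\kappa$ |
| $3_j$ | $f_j$ | $\lambda_j$ |
| 4 | $0$ | the remainder |

Let $w$ be independent of these choices and uniform on the sphere of radius $\sigma\sqrt M$.

**Lemma 4.** *Case 4 has probability at least $\gamma/2$. The law is admissible, and its support is $\mathcal B\cup\{i:\omega_i=1\}$.*

*Proof.* The other cases have total probability at most $2M/K+1-\gamma\le1-\gamma/2$. In every case $\|u\|\le1$. Since $\nu/g=1/\kappa$, the coefficient of $h_ih_i^H$ contributed to $\mathbb E\,uu^H$ by Cases 1 and 2 is
$$\frac{q+\omega_i\nu}g+\frac{1-\omega_i}\kappa=\frac1{Kg}.$$
Adding the remaining terms gives
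$$\mathbb E\,xx^H=\frac{C_x^2}KI_{\mathcal B}+p_{\min}\sum_{i\in\mathcal T}\omega_ie_ie_i^H .$$
As $C_x^2/K\ge p_{\min}$, (A1) holds. The conditions on $w$ are immediate. □

We can now prove the main result.

**Theorem 1.** *For every $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, such that the following hold for all $L\ge1$.*

*(a) If $\epsilon\le c$, then for the matrix built from unbiased bases and every admissible law, the detector (4) satisfies*
$$\mathbb P(\psi\ne\mathcal S)\le193\,M\,e^{-(1-\eta)E_\star L}.$$

*(b) If $M/K\le c$, then every matrix $A\in\mathbb F^{M\times N}$ satisfies*
$$P_e(A,L)\ge1-\exp\big(-c\,M\,e^{-(1+\eta)E_\star L}\big).$$

*Proof.* (a) By Lemma 1, an error at index $i$ requires a one-sided deviation of the sample mean by at least $\rho_ip_{\min}/2$. Since $|\phi_i-p_i|\le2b_0$, Bernstein's inequality and Lemma 2(i) bound its probability by
$$\exp\Big(-\frac{L\rho_i^2p_{\min}^2}{8\,\mathbb E\phi_i^2+16\rho_i\epsilon V}\Big).$$
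For small $c$, this is at most $e^{-(1-\eta)E_\star L}$ by Lemma 2(ii). For the indices covered by Lemma 2(iii), it is at most $e^{-2E_\star L}$. As $N\le M^2$, the union bound gives
$$\mathbb P(\psi\ne\mathcal S)\le192Me^{-(1-\eta)E_\star L}+(Me^{-E_\star L})^2 .$$
This proves (a) if $Me^{-E_\star L}\le1$. Otherwise (a) is trivial.

(b) Use the laws of Lemma 4 with $\omega$ uniform. Tell the detector the index $i$ and the case of every snapshot. Because $Ah_i=Ae_i$, the conditional law of the measurements given these labels does not depend on $\omega$. So the labels are a sufficient statistic.

Condition on the sequence of indices, and let $L_i$ count the occurrences of $i$. There remain $t$ independent binary tests. The $i$th has $L_i$ samples from $\mu_{\omega_i}$, the law of the case. If $\beta_i$ is its Bayes error, the conditional probability of recovering $\omega$ is at most $\prod_i(1-\beta_i)$.

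Let $\bar\mu=(\mu_0+\mu_1)/2$. Fix $k\in\{0,1\}$ and write $d\bar\mu/d\mu_k=1+\zeta$. The laws $\mu_0$ and $\mu_1$ differ only in Cases 1 and 4, by $t\nu$ in each. Therefore $\mathbb E_{\mu_k}\zeta=0$, $|\zeta|\le\max\{\nu/(2q),t\nu/\gamma\}\le\gamma$, and
$$\mathbb E_{\mu_k}\zeta^2\le\frac{t^2\nu^2}4\Big(\frac1{tq}+\frac2\gamma\Big)\le(1+2\gamma)\frac{t\nu^2}{4q}\le2(1+O(\gamma))\,tE_\star .$$
Taylor's theorem gives
$$\mathbb E_{\mu_k}(1+\zeta)^{1+\gamma}\le1+\frac{\gamma(1+\gamma)}{2(1-\gamma)}\mathbb E_{\mu_k}\zeta^2\le e^{\gamma(1+O(\gamma))tE_\star}.$$
By Hölder's inequality, every event $\mathcal D$ then satisfies
$$\mu_k^{\otimes L_i}(\mathcal D)\ge\bar\mu^{\otimes L_i}(\mathcal D)^{1+1/\gamma}\,e^{-(1+O(\gamma))tE_\star L_i}.$$
One of the two decision regions of a test has $\bar\mu^{\otimes L_i}$-measure at least $1/2$. Taking for $k$ the hypothesis under which that decision is wrong, we get
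$$\beta_i\ge2^{-2-1/\gamma}e^{-(1+O(\gamma))tE_\star L_i}.$$
Since $\sum_iL_i=L$, at least $\gamma t$ indices have $L_i\le L/((1-\gamma)t)$. Hence
$$\prod_i(1-\beta_i)\le\exp\Big(-\tfrac13\gamma^4\,2^{-2-1/\gamma}M\,e^{-(1+O(\gamma))E_\star L}\Big).$$
Choose $\gamma$ small in terms of $\eta$, and then $c$ small in terms of $\gamma$. □

**Corollary 1.** *Let $L^*(\delta)$ be the least $L$ for which some matrix with unit-norm columns has $P_e(A,L)\le\delta$. Let $M\to\infty$ and $K/M\to\infty$ with $C_w/C_x$ bounded, and fix $\eta_0>0$. Suppose that either*

- *$\mathbb F=\mathbb C$ and $N\le(1-\eta_0)M^2$, or*
- *$\mathbb F=\mathbb R$, $M$ is a power of 4, and $N\le(1-\eta_0)M^2/2$.*

*Then, uniformly in $0<\delta\le1/2$,*
$$L^*(\delta)=(8+o(1))\,\frac{KC_x^4}{M^2p_{\min}^2}\,\log\frac M\delta .$$
*For $\mathbb F=\mathbb R$, general $M$ and $N\le(1-\eta_0)M^2/4$, the constant lies between $8-o(1)$ and $32+o(1)$.*

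*Proof.* By Theorem 1(b), error at most $\delta$ forces $cMe^{-(1+\eta)E_\star L}\le2\delta$, which gives the lower bound. Theorem 1(a) gives the upper bound when the bases exist in dimension $M$.

For other complex dimensions, use only $M'$ coordinates, where $M'=(1-o(1))M$ is prime. For other real dimensions, take a prime $M'=(1-o(1))M/2$ and identify $\mathbb C^{M'}$ with $\mathbb R^{2M'}$. This preserves (A1)–(A4), with noise variance $2\sigma^2$. □

The two main cases cover all but an arbitrarily small fraction of the values of $N$ permitted by (A5). By (3), the exponent attained is at least $(1-o(1))N^2/K$ times the exponent in (2) for any matrix.

## 5. A SUPPORT DETECTOR FOR AN ARBITRARY MATRIX

In this section $\mathbb F=\mathbb R$ and $A$ is given. Write $z=(x,w)$, $D=[A\ \ I]$ and $\Lambda(p)=\operatorname{diag}(p_1,\dots,p_N,\sigma^2,\dots,\sigma^2)$. For a parameter $\theta\in(0,1)$, let
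$$|z|^2=\theta\|x\|^2/C_x^2+(1-\theta)\|w\|^2/C_w^2 ,$$
so that (A4) implies $|z|\le1$.

An *atom* is a tuple $(\alpha,\alpha',z,z')$ with $\alpha,\alpha'\ge0$ and $Dz=Dz'$. Its *cost* is $\frac14(\sqrt\alpha-\sqrt{\alpha'})^2(|z|^2+|z'|^2)$. Let $\Delta(p,p')$ be the least total cost of a finite family of atoms with
$$\sum\alpha\,zz^T=\Lambda(p),\qquad\sum\alpha'z'z'^T=\Lambda(p').$$
Rescaling $v=(z,z')$ and compensating in the weights changes neither these sums nor the cost. For two sets of power vectors, $\Delta$ denotes the minimum over pairs.

**Remark 2.** *$\Delta$ is the value of a semidefinite program.* Let $W$ be the matrix of the form $|z|^2+|z'|^2$. Minimize $\frac14\operatorname{tr}W(Z+Z'-2X)$ over symmetric $Z,Z',X$ with ranges in $\{v:Dz=Dz'\}$, subject to
$$\begin{bmatrix}Z&X\\X&Z'\end{bmatrix}\succeq0,\qquad Z_{zz}=\Lambda(p),\qquad Z'_{z'z'}=\Lambda(p').$$
A family of atoms gives the feasible point $Z=\sum\alpha vv^T$, $Z'=\sum\alpha'vv^T$, $X=\sum\sqrt{\alpha\alpha'}vv^T$. Conversely, simultaneous diagonalization writes any feasible $Z,Z'$ in this form with linearly independent vectors $v$. The corresponding $X$ is their geometric mean, which is the largest feasible $X$ [10].

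The definition adapts Matsumoto's reverse test [11] and its semidefinite form [12] to inputs that are seen only through $D$. The next lemma follows Le Cam's principle for testing convex hypotheses, in the form developed in [13].

**Lemma 5.** *Let $\mathcal P_0,\mathcal P_1$ be nonempty compact convex subsets of $\{p\ge0:\sum_ip_i\le C_x^2\}$, and let $\Delta=\Delta(\mathcal P_0,\mathcal P_1)$. Some test of $p\in\mathcal P_0$ against $p\in\mathcal P_1$ has both error probabilities at most $e^{-\Delta L}$ for all admissible laws.*

*Proof.* Let $\mathcal K$ be the convex cone generated by $(0,0,1)$ and the triples $(\alpha zz^T,\alpha'z'z'^T,\text{cost})$. Normalize atoms by $\alpha+\alpha'=|z|^2+|z'|^2=1$. The generators then form a compact set on which the sum of the two traces and the last entry is positive. So $\mathcal K$ is closed, and the minima defining $\Delta$ are attained.

Assume $\Delta>0$ and put $\gamma=1-e^{-\Delta}<\Delta$. Strictly separate $\mathcal K$ from the compact convex set of triples $(\Lambda(p),\Lambda(p'),\gamma)$ with $p\in\mathcal P_0$, $p'\in\mathcal P_1$. This gives symmetric $U,U'$ and $\lambda\ge0$ such that, for all atoms and all these pairs,
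$$\alpha z^TUz+\alpha'z'^TU'z'\le\lambda\cdot\text{cost},\qquad\operatorname{tr}U\Lambda(p)+\operatorname{tr}U'\Lambda(p')>\lambda\gamma. \tag{6}$$
If $\lambda=0$, atoms with $z=z'$ show that $U,U'\preceq0$, contradicting the second inequality. So we may take $\lambda=1$.

Suppose $|z|,|z'|\le1$ and $Dz=Dz'$. By (6), for all $\alpha,\alpha'\ge0$,
$$\alpha(1-2z^TUz)+\alpha'(1-2z'^TU'z')\ge2\sqrt{\alpha\alpha'}.$$
So both brackets are positive and their product is at least 1. Define
$$f(y)=\min\{1-2z^TUz:\ Dz=y,\ |z|\le1\}.$$
Under the respective hypotheses,
$$\mathbb Ef(y)\le m_0:=\max_{\mathcal P_0}\big(1-2\operatorname{tr}U\Lambda(p)\big),\qquad\mathbb E\frac1{f(y)}\le m_1:=\max_{\mathcal P_1}\big(1-2\operatorname{tr}U'\Lambda(p)\big).$$
By (6), $(m_0+m_1)/2\le1-\gamma=e^{-\Delta}$. Decide for $\mathcal P_1$ when $\prod_lf(y[l])\ge(m_0/m_1)^{L/2}$. Markov's inequality bounds each error by $(m_0m_1)^{L/2}\le e^{-\Delta L}$. □

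**Lemma 6.** *Let $\theta=1/2$ and $M\sigma^2\le C_w^2/3$. Let $p,p'$ each have sum at most $C_x^2/3$, and put $\Delta=\Delta(p,p')$. There are two laws of $z$ obeying (A4), with second moments $\Lambda(p)$ and $\Lambda(p')$, for which every test has an error probability of at least $\frac14e^{-4100\Delta L}$.*

*Proof.* First let $\Delta>10^{-4}$. Under either law, let $z=0$ with probability $2/3$, and otherwise let $z=\sqrt3\Lambda^{1/2}s$ for a vector $s$ of independent signs. One of the errors is at least $\frac12(2/3)^L$, which suffices.

Now let $\Delta\le10^{-4}$. Note that $|z|^2\le1/2$ implies (A4). Take optimal atoms with $|z|^2+|z'|^2=1/2$, and put $\underline\alpha=\min(\alpha,\alpha')$. Then $\sum(\sqrt\alpha-\sqrt{\alpha'})^2=8\Delta$. Both $\sum\alpha|z|^2$ and $\sum\alpha'|z'|^2$ are at most $1/3$, so $\sum\underline\alpha\le4/3$. By Cauchy–Schwarz,
$$\sum|\alpha-\alpha'|\le8\Delta+2\sqrt{32\Delta/3}\le1/12 .$$
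Let $\tilde\alpha=\alpha-\frac{15}{16}\underline\alpha$ and $\tilde\alpha'=\alpha'-\frac{15}{16}\underline\alpha$. Their totals $a$ and $a'$ are at most $1/6$. Since $\tilde\alpha\ge\alpha/16$, $\tilde\alpha'\ge\alpha'/16$ and $\tilde\alpha-\tilde\alpha'=\alpha-\alpha'$,
$$\sum(\sqrt{\tilde\alpha}-\sqrt{\tilde\alpha'})^2\le128\Delta. \tag{7}$$

It remains to realize the common part $Z=\frac{15}{16}\sum\underline\alpha\,vv^T$. Put $m=\frac{15}{16}\sum\underline\alpha|z|^2$ and $m'=\frac{15}{16}\sum\underline\alpha|z'|^2$, both at most $1/3$. By [14], if $Z\succeq0$ and $\operatorname{tr}GZ=0$ for a symmetric $G$, then $Z=\sum_jv_jv_j^T$ with every $v_j^TGv_j=0$. Apply this to the form $m'|z|^2-m|z'|^2$. We obtain $|z_j|^2=m\pi_j$ and $|z_j'|^2=m'\pi_j$ for some positive $\pi_j$ summing to 1. (If $Z=0$, use one zero vector.) Also $Dz_j=Dz_j'$, because $v_j$ lies in the range of $Z$.

The first law takes the value $z_j\sqrt{3/(2\pi_j)}$ with probability $2\pi_j/3$, the vector $z$ of each atom with probability $\tilde\alpha$, and zero with probability $1/3-a$. The second law is defined in the same way with primes. Both obey (A4) and have the required moments, and corresponding outcomes give the same $y$. Moreover,
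$$\big(\sqrt{1/3-a}-\sqrt{1/3-a'}\big)^2\le(\sqrt a-\sqrt{a'})^2\le128\Delta .$$
Together with (7), this shows that the two laws of $y$ have Hellinger affinity at least $1-128\Delta$. By Le Cam's inequality, one of the errors is at least $\frac14(1-128\Delta)^{2L}\ge\frac14e^{-260\Delta L}$. □

Fix a budget $P\in[p_{\min},C_x^2]$, and restrict $P_e$ to laws with $\sum_ip_i\le P$. The choice $P=C_x^2$ is no restriction. Among nonnegative vectors within this budget, let $\mathcal P_{\mathcal S}$ consist of those satisfying (A1) with support $\mathcal S$, and define
$$\Gamma_i=\Delta\big(\{p:p_i=0\},\{p:p_i\ge p_{\min}\}\big),\qquad\Gamma=\min_{\mathcal S\ne\mathcal S'}\Delta(\mathcal P_{\mathcal S},\mathcal P_{\mathcal S'}).$$
The last minimum is over nonempty classes.

**Theorem 2.** *Let $A\in\mathbb R^{M\times N}$ be arbitrary and let $L\ge1$.*

*(a) For every $\theta$,*
$$P_e(A,L)\le\min\Big\{\sum_ie^{-\Gamma_iL},\ (N+1)^Ke^{-\Gamma L}\Big\}.$$

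*(b) If (A5) holds and $\theta=\|A\|C_x/C_y$, then $\Gamma_i\ge E_{\rm LS}$ for every $i$. Hence the bound in (a) is always smaller than (2).*

*(c) If $\theta=1/2$, $P\le C_x^2/3$ and $M\sigma^2\le C_w^2/3$, then $P_e(A,L)\ge\frac14e^{-4100\Gamma L}$. Hence $\Gamma$ is the minimax error exponent of $A$ up to an absolute constant.*

*Proof.* (a) For the first bound, apply Lemma 5 to each index. For the second, apply it to each pair of supports, and output a support that wins all its tests.

(b) Take optimal atoms for $\Gamma_i$ with $|z|^2+|z'|^2=2$, so that $\sum(\sqrt\alpha-\sqrt{\alpha'})^2=2\Gamma_i$. For each atom put $y=Dz=Dz'$ and $r=\min(|z|,|z'|)\le1$. By Cauchy–Schwarz and the choice of $\theta$, we have $\|y\|\le C_yr$.

Let $Q=\sum_jb_{ij}a_ja_j^T$. Then $a_k^TQa_k$ equals 1 for $k=i$ and 0 otherwise, and $|y^TQy|\le C_z^{(i)}r$. Therefore
$$p_{\min}\le p_i'-p_i=\sum(\alpha'-\alpha)\,y^TQy\le C_z^{(i)}\sqrt{2\Gamma_i}\,\Big(\sum(\sqrt\alpha+\sqrt{\alpha'})^2r^2\Big)^{1/2}.$$
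The last factor is at most 2, because $\sum\alpha|z|^2\le1$ and $\sum\alpha'|z'|^2\le1$. So $\Gamma_i\ge p_{\min}^2/(8(C_z^{(i)})^2)\ge E_{\rm LS}$.

(c) Apply Lemma 6 to a pair attaining $\Gamma$. □

The peak-to-average ratio 3 in (c) is that of the uniform laws simulated in [1]. The first detector in (a) needs $N$ tests, whereas the second is an exhaustive search.

## 6. DETECTION WITH RANDOM COLUMN SIGNS

The laws in Lemma 4 depend on $A$, as they may in the setting of [1]. In [6], and in the maximum likelihood result of [4], the matrix is instead random and independent of the sources. Under that convention the answer changes.

**Theorem 3.** *Multiply the columns of the unbiased-bases matrix of Section 4 by independent fair signs, drawn once and independently of the signals and noise. Let $0<\delta\le1/2$. Fix an admissible law with*
$$\max_ip_i\le C_x^2/\log^2(M/\delta),\qquad\sigma^2C_w^2\le p_{\min}C_x^2 .$$
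*A majority vote of (4) over blocks of snapshots, taken index by index, has error probability at most $\delta$ with*
$$L=O\big((\kappa+\kappa^2/M^2)\log(M/\delta)\big).$$
*Conversely, for $K\ge2$, worst-case error $\delta$ requires $L\ge\frac\kappa4\log\frac{\lfloor K/2\rfloor}{8\delta}$, even if all active powers equal $p_{\min}$ and the $x[l]$ are observed directly.*

*Proof.* Fix one of the at most $2M^2$ basis vectors $a$. For $s\in\mathbb R^N$, define the seminorm
$$F(s)=\Big(\mathbb E_x\Big|\sum_{j:\,a_j\ne a}s_j(a^Ha_j)x_j\Big|^4\Big)^{1/4}.$$
For random signs, Khintchine's inequality gives $\mathbb E_sF^4\le3C_x^4/M^2$. For a unit vector $s$, the largest squared value times the second moment gives $F(s)^4\le C_x^2\max_ip_i/M^2$. This bounds the Lipschitz constant of $F$.

A convex 1-Lipschitz function of independent signs exceeds its mean by $u$ with probability at most $e^{-u^2/8}$ [15, Theorem 6.10]. So with probability at least $1-\delta/2$ we have $F^4=O(C_x^4/M^2)$ for all $a$ at once.

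Fix such signs. Lemma 1 still holds, and splitting $a^Hy$ as in Lemma 2 gives
$$\mathbb E\phi_i^2=O\big(p_iC_x^2+C_x^4/M^2+\sigma^2C_w^2\big)=O\big(\rho_ip_{\min}^2(\kappa+\kappa^2/M^2)\big).$$
By Chebyshev's inequality, a block of $O(\kappa+\kappa^2/M^2)$ snapshots misclassifies $i$ with probability at most $1/4$. Hoeffding's inequality for $O(\log(M/\delta))$ blocks and a union bound prove the first claim. This is the usual median-of-means argument.

For the converse, put $t=\lfloor K/2\rfloor$ and let $\omega\in\{0,1\}^t$ be uniform. In each snapshot draw $i\le t$ uniformly, and let $x=\pm C_x\omega_ie_i$ with probability $t/\kappa$ and $x=0$ otherwise. In the notation of Theorem 1(b), $\beta_i=\frac12(1-t/\kappa)^{L_i}$. At least half of the indices have $L_i\le2L/t$. The success probability is therefore at most $\exp(-\frac t4e^{-4L/\kappa})$, which gives the bound. □

Thus for large $M$, $K\ge M$ and $\kappa=O(M^2)$, the optimal order in this setting is $\kappa\log(M/\delta)$. Compression to $M$ dimensions then costs only a constant factor in snapshots.

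## 7. CONCLUSION

For uncorrelated bounded sources with $K\gg M$, we found the optimal number of snapshots with its leading constant, and an explicit matrix and thresholding rule that attain it. For every real matrix satisfying (A5), we improved the guarantee of [1]. Under a peak-to-average condition, we also identified the minimax exponent of every real matrix up to an absolute factor. Two questions remain open: the exact exponent of a given matrix, and whether the constant 8 can be attained in real dimensions that are not close to a power of 4.

## 8. REFERENCES

[1] A. Koochakzadeh and P. Pal, "Non-asymptotic guarantees for correlation-aware support detection," in *Proc. IEEE ICASSP*, 2018.

[2] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, pp. 711–726, 2015.

[3] S. Khanna and C. R. Murthy, "On the support recovery of jointly sparse Gaussian sources using sparse Bayesian learning," arXiv:1703.04930.

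[4] A. Fengler, S. Haghighatshoar, P. Jung, and G. Caire, "Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[5] H. B. Zarucha, P. Jung, and G. Caire, "Robustness of covariance estimators with application in activity detection," arXiv:2510.07044.

[6] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[7] W. K. Wootters and B. D. Fields, "Optimal state-determination by mutually unbiased measurements," *Ann. Physics*, vol. 191, pp. 363–381, 1989.

[8] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, pp. 436–480, 1997.

[9] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, pp. 327–350, 2015.

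[10] T. Ando, "Concavity of certain maps on positive definite matrices and applications to Hadamard products," *Linear Algebra Appl.*, vol. 26, pp. 203–241, 1979.

[11] K. Matsumoto, "Reverse test and quantum analogue of classical fidelity and generalized fidelity," arXiv:1006.0302.

[12] S. Cree and J. Sikora, "A fidelity measure for quantum states based on the matrix geometric mean," arXiv:2006.06918.

[13] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Statist.*, vol. 9, pp. 1645–1712, 2015.

[14] J. F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions," *Math. Oper. Res.*, vol. 28, pp. 246–267, 2003.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
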